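# Tight Time–Synchronization Trade-offs for Asynchronous Nonconvex Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous methods for finite-sum composition optimization, workers share the iterate, but each worker estimates the inner function alone between snapshots. Async-ProxSCVR (Wang et al. 2019) is such a method and was claimed to have linear speedup. We show that this fails in the smooth nonconvex case. Suppose there are $n_2$ inner components, at most $n_2$ outer components and $P\le n_2$ workers, and the target $\epsilon$ for the squared gradient norm is small. Then the best worst-case time over all tunings is $\Theta((n_2/P)^{2/3}/\epsilon)$, so the speedup is $\Theta(P^{2/3})$. The lower bound covers every randomized method with the same per-worker inner estimator and full-pass snapshots.

We then allow arbitrary estimators, assuming that the number of bits written to shared memory does not grow with the output dimension of the inner function. We determine, up to constants, the optimal time with $S$ barriers and arbitrarily many workers, both with and without persistent private memory. All our lower bounds use high-dimensional instances.

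## Introduction

Composition objectives appear in policy evaluation and in risk-averse portfolio selection. We consider the finite-sum problem

$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\qquad f(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big),\tag{1}$$

where $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are smooth and $h$ is closed and convex. Write $G$ for the average of the $G_j$. The dimension $M$ can be much larger than $N$. In policy evaluation, $M$ scales with the number of states and $N$ is the number of features.

Wang et al. (2019) proposed the lock-free method Async-ProxSCVR for (1). For nonconvex $f$ they state a query complexity of $O((n_1+n_2)^{2/3}/\epsilon)$, and linear speedup for delays up to order $(n_1+n_2)^{1/3}$. We ask how much speedup their method, or any method with its architecture, can have.

The obstacle is that averaging over workers removes noise but does not remove bias. After $R$ full-size steps away from a snapshot, a worker needs about $R^2$ inner samples before its outer gradient is useful. Other workers cannot shorten this wait. A new snapshot takes time $n_2/P$, and balancing $R\cdot R^2$ against $n_2/P$ suggests time $(n_2/P)^{2/3}$ per step. We prove that this is the right order. Our contributions are as follows (see Table 1).

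- We determine the speedup of Async-ProxSCVR to be $\Theta(P^{2/3})$ when $n_1,P\le n_2$ and $\epsilon$ is small. Momentum, adaptive epochs and mixtures of batch sizes cannot improve the resulting time. For $P=1$, the rate $n_2^{2/3}/\epsilon$ is therefore optimal for this inner estimator.
- For arbitrary randomized algorithms whose shared-memory traffic is independent of $M$, we prove matching upper and lower bounds on the time achievable with $S$ barriers. No span assumption is made.
- We give a one-dimensional counterexample to the nonconvex delay bound of Wang et al. (2019), and a corrected guarantee.

**Table 1:** Worst-case time for small $\epsilon$. Here $R=1/(\epsilon S)\ge1$ and $\nu=n_2/P\ge1$. The last two rows assume traffic independent of $M$. The upper bound in the first row assumes $n_1\le n_2$ and $\epsilon\le n_2^{-1/3}$.

| Algorithms | $S$ synchronizations, unlimited workers | $P$ workers, one full pass per synchronization |
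|---|---|---|
| Anchored (includes Async-ProxSCVR) | $\Omega(\min\{R^2,n_2\}/\epsilon)$ | $\Theta(\nu^{2/3}/\epsilon)$ |
| Stateless, any estimator | $\Theta((1+\min\{R^2,\epsilon R^4,n_2\})/\epsilon)$ | $\Omega(\min\{\nu^{2/3}/\epsilon,(\nu/\epsilon)^{4/5}\})$ |
| Stateful, any estimator | $\Theta((1+\min\{R,\epsilon R^3,n_2^{1/2},\epsilon^{1/4}n_2^{3/4}\})/\epsilon)$ | $\Omega(\min\{\nu^{1/2}/\epsilon,(\nu/\epsilon)^{3/4}\})$ |

### Notations

- $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for Jacobians.
- $\partial G_j(x)$ is the Jacobian of $G_j$, and $[n]=\{1,\dots,n\}$.
- $\mathcal G_\eta(x)=(x-\mathrm{Prox}_{\eta h}(x-\eta\nabla f(x)))/\eta$. It equals $\nabla f(x)$ when $h=0$.
- $O$, $\Omega$ and $\Theta$ hide universal constants only.

## Related Work

**Variance Reduction for Composition.** The inner estimator studied here is due to Lian, Wang, and Liu (2017). Huo, Gu, and Huang (2018) used it for nonconvex proximal problems. Shen et al. (2018) gave asynchronous versions for strongly convex problems.

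Recursive estimators (Nguyen et al. 2017; Fang et al. 2018) later reduced the serial rate with $n$ components to $O(n+\sqrt n/\epsilon)$ (Zhang and Xiao 2021). This rate is optimal for ordinary finite sums, even with individually smooth components (Peng, Tang, and Jia 2026). Such a bound limits the total work and is compatible with linear speedup. Our upper bounds use recursive estimators and the first-order correction of Zhang and Xiao (2022).

**Limits of Parallel Optimization.** Woodworth et al. (2018; 2021) prove lower bounds for delayed and intermittent communication. Their trade-off between communicating and sampling locally is the closest precedent for ours. Tyurin (2025) studies limits caused by the cost of transmitting the iterate. In our models, iterates and gradients may be exchanged for free after every step, so these obstructions are absent.

For composition, Khanduri et al. (2023) show that FedAvg can fail on heterogeneous clients when inner values are shared only intermittently. Their result concerns a particular algorithm. Our Theorem 3 covers all algorithms in its models, and every worker can access all the data.

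Our construction borrows the nonconvex chain and the truncation of large queries from Carmon et al. (2020). The smooth indicator of the last active coordinate comes from Arjevani et al. (2023). The new ingredient is a chain in which one long move invalidates all earlier snapshots. The links after that move are visible only to a worker who holds an accurate inner value.

## Asynchronous Algorithms with Private Inner Estimates

Time is divided into steps, and each of $P$ workers makes at most one query per step. An *inner query* returns $G_j(x)$ and $\partial G_j(x)$. An *outer query* returns $F_i(y)$ and $\nabla F_i(y)$. The function $h$ is known, other computation is free, and random bits are shared.

An algorithm has hard budgets of $T$ steps and $S$ synchronizations. The numbers $P,T,S$ may depend on $n_1,n_2,\epsilon$, but not on the dimensions. The output may use all information gathered by all workers.

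Async-ProxSCVR starts each epoch by computing $G(\tilde x)$, $\partial G(\tilde x)$ and $\nabla f(\tilde x)$ at a snapshot $\tilde x$. For each of the next $m$ updates, one worker reads a possibly stale point $\hat x$. It draws batches $\mathcal A,\mathcal B$ from $[n_2]$ and $\mathcal I$ from $[n_1]$, of sizes $A,B,I$, and forms

$$\hat G=G(\tilde x)+\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\big(G_j(\hat x)-G_j(\tilde x)\big).\tag{2}$$

The same formula applied to Jacobians, with batch $\mathcal B$, gives $\partial\hat G$. The update is $x_{k+1}=\mathrm{Prox}_{\eta h}(x_k-\eta v_k)$, where

$$v_k=\nabla f(\tilde x)+\frac1I\sum_{i\in\mathcal I}\Big(\partial\hat G^{\top}\nabla F_i(\hat G)-\partial G(\tilde x)^{\top}\nabla F_i(G(\tilde x))\Big).\tag{3}$$

The last iterate of an epoch is the next snapshot. The output $x_{\rm out}$ is uniform among the $mS$ iterates to which an update is applied.

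Our first class keeps the estimator (2) and leaves everything else free.

**Definition 1 (Anchored).** *An anchored algorithm is a controller with unlimited memory that knows all $G_j$. It accesses the outer functions in two ways.*

1. *In each step it may request one snapshot $\tilde x$. At the end of that step it receives all $F_i,\nabla F_i$ at $G(\tilde x)$. This counts as a synchronization.*
2. *In each step it may issue up to $P$ calls $(\hat x,\tilde x,\mathcal A)$. Here $\hat x$ is arbitrary, $\tilde x$ is any earlier snapshot and $\mathcal A$ is any nonempty multiset. A call occupies $|\mathcal A|$ consecutive steps and then returns all $F_i,\nabla F_i$ at the point (2).*

The duration of a call reflects that a single worker computes (2). Async-ProxSCVR is anchored for every choice of its parameters.

The other two classes allow any estimator and restrict communication instead.

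**Definition 2 (Stateful).** *Each worker has unlimited private memory, and may read and write shared memory between steps. Written bits are stamped with their author and step. Their total number is at most $b$, which may depend arbitrarily on $N,P,T,n_1,n_2,\epsilon$, but not on $M$. After any step the algorithm may call a barrier, which makes all queries and answers so far public. A barrier takes no time and counts as a synchronization.*

**Definition 3 (Stateless).** *The model is that of Definition 2, except that each worker runs a sequence of jobs. A job reads the shared memory and the public data once, and makes inner queries adaptively. It then chooses all its outer queries, makes them, writes to shared memory and erases its private memory.*

Async-ProxSCVR with finite-precision vectors is stateless.

An algorithm *pays for synchronization* if it synchronizes at least once and each synchronization is charged its own pass of $n_2$ inner queries. Async-ProxSCVR does so. For such an algorithm we may take $S=\lfloor TP/n_2\rfloor\ge1$.

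## Complexity Analysis

We use the smoothness assumptions of Wang et al. (2019) with normalized constants.

**Assumption 1 (Lipschitz Gradients).** *All $\nabla F_i$ and $\partial G_j$ are 1-Lipschitz.*

**Assumption 2 (Bounded Gradients).** *$\|\nabla F_i\|\le1$ and $\|\partial G_j\|\le1$ everywhere.*

**Assumption 3 (Bounded Gap).** *$H(0)-\inf H\le1$.*

It follows that each map $x\mapsto\partial G_j(x)^\top\nabla F_i(G(x))$ is 2-Lipschitz, and so is $\nabla f$.

An algorithm is *$\epsilon$-accurate* if its output satisfies $\|\mathcal G_{1/2}(x)\|^2\le\epsilon$ with probability at least $2/3$ on every such instance, in every dimension. Throughout, $0<\epsilon\le c_0$ for a small universal constant $c_0$. All lower bounds hold with $h=0$ and identical outer components.

### Complexity Analysis in the Anchored Case

**Theorem 1.** *Let $1\le S\le1/\epsilon$ and $R=1/(\epsilon S)$. For every $P$, an $\epsilon$-accurate anchored algorithm with at most $S$ snapshots needs*

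$$T=\Omega\big(\min\{R^2,n_2\}/\epsilon\big).$$

*This holds even if all $G_j$ are linear.*

*Proof.* See Section B of the supplementary material. □

**Theorem 2.** *Run Async-ProxSCVR from $0$ under Assumptions 1–3. Suppose that the read $\hat x_k$ equals $x_k$ minus a subset of the last $\tau$ increments of the current epoch. Suppose also that the three batches are uniform, mutually independent and independent of $(\hat x_k,\tilde x)$. If*

$$\eta\le\frac1{8(\tau+1)},\qquad A=B=I\ge256\,\eta^2m^2,$$

*then $\mathbb E\|\mathcal G_{1/2}(x_{\rm out})\|^2\le7/(\eta mS)$. Batches may be drawn with replacement, or without replacement and capped at the full index set.*

*Proof.* See Section C.1. □

**Corollary 1.** *Let $P\le n_2$ and $\nu=n_2/P$. Every $\epsilon$-accurate anchored algorithm that pays for synchronization needs $T=\Omega(\nu^{2/3}/\epsilon)$. If $n_1\le n_2$ and $\epsilon\le n_2^{-1/3}$, Async-ProxSCVR attains this bound. The ratio of its optimally tuned worst-case times on one worker and on $P$ workers is then $\Theta(P^{2/3})$.*

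*Proof.* Take $S=\lfloor T/\nu\rfloor$ and $R=1/(\epsilon S)$. If $R<\nu^{1/3}$, then $T\ge\nu S>\nu^{2/3}/\epsilon$. Otherwise Theorem 1 gives the lower bound.

For the upper bound, the workers run in waves of $P$ equally long jobs, so $\tau=P-1$. With $u=\lceil\nu^{1/3}\rceil$, choose

$$\eta=\frac1{8P},\qquad m=Pu,\qquad A=B=I=4u^2,\qquad S=\Big\lceil\frac{168}{\epsilon u}\Big\rceil.$$

Theorem 2 and Markov's inequality give $\epsilon$-accuracy. An epoch takes $O(\nu+u^3)=O(\nu)$ steps. The total is $O(\nu+\nu^{2/3}/\epsilon)=O(\nu^{2/3}/\epsilon)$. □

**Remark 1.** For $n_1\le n_2$ and $\epsilon\le n_2^{-1/3}$, Wang et al. (2019) use $S=O(1/(\epsilon n_2^{1/3}))$ epochs. With this many snapshots, Theorem 1 gives $T=\Omega(n_2^{2/3}/\epsilon)$ for every $P$, which is already the serial time.

One can instead split each mini-batch of the serial method among $P\le n_2^{2/3}$ workers and synchronize in every iteration. This takes time $O(n_2^{2/3}/(P\epsilon))$. In the worst case, this synchronous version beats the best asynchronous tuning by a factor of order $P^{1/3}$.

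### Complexity Analysis in the General Case

A better estimator reduces the loss. The next theorem says exactly by how much.

**Theorem 3.** *Let $1\le S\le1/\epsilon$ and $R=1/(\epsilon S)$. Consider $\epsilon$-accurate algorithms with at most $S$ barriers and any number of workers. Their least possible times in the models of Definitions 3 and 2 are*

$$T_{\rm stateless}=\Theta\Big(\frac{1+\min\{R^2,\ \epsilon R^4,\ n_2\}}{\epsilon}\Big),$$

$$T_{\rm stateful}=\Theta\Big(\frac{1+\min\{R,\ \epsilon R^3,\ n_2^{1/2},\ \epsilon^{1/4}n_2^{3/4}\}}{\epsilon}\Big).$$

*The lower bounds hold for every $P$. The upper bounds use $P=n_1n_2$.*

*Proof.* See Sections B and C.2. □

**Corollary 2.** *Let $P\le n_2$ and $\nu=n_2/P$. An $\epsilon$-accurate algorithm that pays for synchronization needs*

- *$T=\Omega(\min\{\nu^{2/3}/\epsilon,(\nu/\epsilon)^{4/5}\})$ if it is stateless;*
- *$T=\Omega(\min\{\nu^{1/2}/\epsilon,(\nu/\epsilon)^{3/4}\})$ if it is stateful.*

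*Proof.* Let $R_0=\max\{\nu^{1/3},(\nu/\epsilon)^{1/5}\}$ in the first case and $R_0=\max\{\nu^{1/2},(\nu/\epsilon)^{1/4}\}$ in the second. Both claims read $T=\Omega(\nu/(\epsilon R_0))$. Take $S=\lfloor T/\nu\rfloor$. If $R<R_0$, use $T\ge\nu S$. Otherwise every entry of the relevant minimum in Theorem 3 is at least $\nu/R_0$. □

**Remark 2.** An ordinary finite sum needs no barrier to reach time $O(1/\epsilon)$, since $n_1$ workers can write all component gradients in each step. For composition with $n_2\ge1/\epsilon$, the number of barriers needed is $\Theta(\epsilon^{-3/4})$ for stateless workers and $\Theta(\epsilon^{-2/3})$ for stateful workers.

At the other extreme, suppose $n_1\le n_2$, $\epsilon\ge1/n_2$ and $1\le S\le1/(\epsilon\sqrt{n_2})$. Then any number of stateful workers needs time $\Omega(\sqrt{n_2}/\epsilon)$, which is the order of the best known serial bound.

## An Example

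The failure of Corollary 2 of Wang et al. (2019) can also be seen directly. Take $G_j(x)=x$ and $F_i(y)=\sqrt{1+y^2}$ on $\mathbb R$, so that all their constants may be set to 1. Their corollary then prescribes $\eta=1/12$ and allows $\tau\le\sqrt{12}\,m$.

All $m$ reads in an epoch may therefore return $\tilde x$. The epoch then maps $\tilde x$ to $\tilde x-(m/12)f'(\tilde x)$. If $m>24$ and $\sqrt{1+\tilde x^2}=m/24$, the image is $-\tilde x$, so the snapshots oscillate forever. The output is a snapshot with probability at least $1/m$. Its expected squared gradient therefore does not tend to zero as the number of epochs grows.

## Conclusion

Keeping inner estimates private has a polynomial cost in nonconvex composition optimization. Under the conditions of Corollary 1, it limits Async-ProxSCVR to speedup $\Theta(P^{2/3})$. Theorem 3 gives the exact cost for arbitrary estimators when the traffic is independent of $M$. Our lower bounds use nonconvex outer functions and large dimensions. They do not address the strongly convex case or the speedups observed on particular data sets.

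## Supplementary Material

### A. The Hard Instances

The constants $C_1,C_2,C_3\ge1$ below are universal, and $c_0\le1/2$ is chosen after them. Fix an integer $q\ge1$ such that $J=\lfloor c_0/(\epsilon q)\rfloor\ge1$. Put $Q=J(q+1)\le2c_0/\epsilon$ and

$$a=\begin{cases}\lfloor c_0\min\{n_2,q^2\}\rfloor&\text{in the anchored case},\\ \lfloor c_0\min\{n_2,q^2,\epsilon q^4\}\rfloor&\text{otherwise}.\end{cases}$$

#### A.1 A gated chain

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. Let $\phi(t)=4+2\arctan t$. Then $0<\phi<8$, $\phi'>0$, and $\phi'\ge1$ on $[-1,1]$.

Divide the positions $1,\dots,Q$ into $J$ blocks. Block $\ell$ consists of the *long* position $k_\ell=(\ell-1)(q+1)+1$ and the $q$ *short* positions after it. Set $\lambda_k=q$ for long positions and $\lambda_k=1$ for short ones. For $s\in\mathbb R^Q$, put $\Psi_0=1$ and

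$$\Psi_k=\psi(s_k-\lambda_k+1),\qquad \chi_k=\psi\Big(1-\sum_{i\ge k}\psi(2s_i)^2\Big),$$

$$\Lambda_k=\int_0^{s_k}\big[\psi(-t)+\psi(t)\psi(\lambda_k+1-t)\big]\,dt.$$

Let $z$ be a second Euclidean variable. Let $\xi_1,\dots,\xi_J$ be affine 1-Lipschitz maps of $z$ with a common zero $z^*$; they are specified in Section A.2. The *gate* of block $\ell$ is

$$\zeta_\ell(s,z)=\Psi_{k_\ell}\,\psi\big(2-\|\xi_\ell(z)\|^2\big).$$

Put $U_k=1$ for long $k$, and $U_k=1-\chi_k(1-\zeta_\ell)$ for short $k$ in block $\ell$. Define

$$V(s,z)=-\sum_{k=1}^Q\big[\Lambda_k+\Psi_{k-1}\,\phi(s_k)\,U_k\big],\qquad V_*(s)=V(s,z^*).\tag{4}$$

**Lemma 1.**

1. *$\|\nabla V\|\le C_1\sqrt Q$ and $\|\nabla^2V\|\le C_1$.*
2. *$V_*(0)-\inf V_*\le10Q$.*
3. *If $s_Q<1$, then some $k$ satisfies $s_k<q$ and $\partial V_*/\partial s_k\le-1$.*

*Proof.* (1) If every $U_k$ is replaced by 1, the resulting function has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The remainder of $V$ is the sum, over short $k$, of

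$$\Psi_{k-1}\,\chi_k\,\phi(s_k)\,(1-\zeta_\ell).$$

This term and its derivatives vanish unless $s_{k-1}>1/2$ and $s_i<1/2$ for all $i\ge k$. At any point, at most one $k$ has this property. It therefore suffices to bound the gradient and Hessian of each factor.

This is clear for the one-variable factors. The others have the form $\psi(c-\|w\|^2)$ with $c\le2$, where $w=(\psi(2s_i))_{i\ge k}$ or $w=\xi_\ell(z)$. They vanish when $\|w\|^2\ge3/2$. On the remaining set, $\|w\|^2$ has gradient $O(\|w\|)=O(1)$ and Hessian $O(1)$.

(2) We have $V_*(0)\le0$, $\Lambda_k\le\lambda_k$ and $\sum_k(\lambda_k+8)\le10Q$.

(3) At $z^*$ we have $\zeta_\ell=\Psi_{k_\ell}$. Each $\chi_k$ is nonincreasing in every coordinate, so each $U_k\in[0,1]$ is nondecreasing. Hence every bracket in (4) is nondecreasing in every coordinate.

Let $k$ be the first position with $s_k<\lambda_k$. Then $\Psi_{k-1}=U_k=1$, so

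$$-\partial V_*/\partial s_k\ge\Lambda_k'+\phi'(s_k).$$

If $|s_k|\le1$, then $\phi'(s_k)\ge1$. Otherwise $\Lambda_k'=1$. □

#### A.2 Embedding the chain in problem (1)

Let $N=QN_0$, and split $[N]$ into $Q$ groups of size $N_0$. Draw a hidden coordinate $p_k$ uniformly from group $k$, independently for each $k$. Define

$$\Pi(x)=\psi(2-\|x\|^2/\rho^2)\,x,\qquad s(x)=(\Pi(x)_{p_k})_{k\le Q}.$$

The map $\Pi$ is the identity for $\|x\|\le\rho$, and $\|\Pi(x)\|^2\le2\rho^2$ everywhere. The map $s(\cdot)$ is $C_2$-Lipschitz, and its Jacobian is $C_2/\rho$-Lipschitz. With $\beta=3C_1C_2\sqrt Q$ and $\rho=2\beta q$, set

$$\bar F(x,z)=V(s(x),z)+\beta\sqrt{\rho^2+\|x\|^2}.$$

*Anchored case.* Let $z$ range over $N\times n_2$ matrices, viewed as Euclidean vectors. With $e_j$ the standard basis of $\mathbb R^{n_2}$, put

$$\bar G_j(x)=\big(x,\ x(e_j-\mathbf 1/n_2)^\top\big),\qquad\xi_\ell(z)=z.$$

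These inner maps are linear and contain no hidden information.

*Stateless and stateful cases.* Suppose first that $a\ge1$. Assign the indices $j$ cyclically to $2a\le n_2$ classes, and let $g(j)$ be the class of $j$. Each class contains at least a fraction $1/(4a)$ of the indices. Draw independent vectors $w_{\ell,g}\sim\mathcal N(0,\mathrm{Id}/M_0)$ in $\mathbb R^{M_0}$, and let $\bar w_\ell=\frac1{n_2}\sum_jw_{\ell,g(j)}$. With $\Gamma=16\sqrt{2a}$ and $z=(z_1,\dots,z_J)$, put

$$\bar G_j(x)=\Big(x,\ \big(\Gamma\,\psi(2s_{k_\ell}(x)/q)\,w_{\ell,g(j)}\big)_{\ell\le J}\Big),\qquad\xi_\ell(z)=z_\ell-\Gamma\bar w_\ell.$$

If $a=0$, use the same formulas with one class and all $w_{\ell,g}=0$.

**Lemma 2.** *In the stateless and stateful cases, suppose that all $\|w_{\ell,g}\|\le2$. For a universal $C_3$ and $r=4C_3^3\sqrt\epsilon$, the instance*

$$G_j(x)=\frac r{C_3}\bar G_j(x/r),\qquad F_i(y)=\frac{r^2}{C_3^3}\bar F(C_3y/r),\qquad h=0$$

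*satisfies Assumptions 1–3. Moreover, $\|\nabla f(rx)\|^2>\epsilon$ whenever $s_Q(x)<1$.*

*Proof.* Let $\bar G$ be the average of the $\bar G_j$. If $\Psi_{k_\ell}>0$, then $s_{k_\ell}>q-1/2\ge q/2$, so $\xi_\ell$ vanishes at the $z$-part of $\bar G(x)$. In both constructions, therefore,

$$\bar f(x):=\bar F(\bar G(x))=V_*(s(x))+\beta\sqrt{\rho^2+\|x\|^2}.$$

By Lemma 1, $\bar f(0)-\inf\bar f\le10Q$.

Let $s_Q(x)<1$. If $\|x\|\le\rho$, the position $k$ from Lemma 1 gives $\partial\bar f/\partial x_{p_k}\le-1+\beta q/\rho=-1/2$. If $\|x\|>\rho$, then $\|\nabla\bar f(x)\|\ge\beta/\sqrt2-C_1C_2\sqrt Q\ge1/2$. Since $f(rx)=r^2C_3^{-3}\bar f(x)$, we obtain $\|\nabla f(rx)\|\ge2\sqrt\epsilon$.

It remains to check the constants. Because $\rho\ge\beta\ge\sqrt Q$, the function $\bar F$ has gradient $O(\sqrt Q)$ and Hessian $O(1)$. In the anchored case, $\bar G_j$ is linear with norm at most $\sqrt2$.

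In the other cases, $\Gamma\le16\min\{q,\sqrt\epsilon\,q^2\}$, and the map from $s$ to $z$ has a block-diagonal Jacobian. This Jacobian has norm $O(\Gamma/q)=O(1)$ and Lipschitz constant $O(\Gamma/q^2)=O(\sqrt\epsilon)$. Composing with $s(\cdot)$ preserves these orders, since $\rho\ge q$.

Choose $C_3$ so that

$$\|\partial\bar G_j\|\le C_3,\quad \mathrm{Lip}(\partial\bar G_j)\le C_3\sqrt\epsilon,\quad\|\nabla\bar F\|\le C_3\sqrt Q,\quad\mathrm{Lip}(\nabla\bar F)\le C_3.$$

After scaling, these four quantities are at most $1$, $\sqrt\epsilon/r$, $r\sqrt Q$ and $1$. The gap is at most $10r^2Q$. Finally, $r^2Q\le32C_3^6c_0\le1/10$ for small $c_0$. □

Scaling preserves the three models, so we work with $\bar F$ and $\bar G_j$ from now on.

#### A.3 What a query reveals

Let $\bar F^{[k]}$ be obtained by keeping only the first $k$ summands of (4) and setting $s_i=0$ for $i>k$. In the second construction, let $\bar G_j^{[k]}$ be obtained by setting $z_\ell=0$ whenever $k_\ell>k$. In the first, let $\bar G_j^{[k]}=\bar G_j$.

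These functions involve only $p_1,\dots,p_k$ and the Gaussian vectors of blocks with $k_\ell\le k$. In addition, $\bar F^{[k_\ell]}$ does not involve the vectors of block $\ell$.

Call $x$ *$k$-blind* if $|s_i(x)|<1/4$ for all $i>k$.

**Lemma 3.** *Let $k<Q$, let $x$ be $k$-blind and let $z$ be arbitrary. The following pairs have equal values and first derivatives.*

1. *$\bar G_j$ and $\bar G_j^{[k]}$ at $x$.*
2. *$\bar F$ and $\bar F^{[k+1]}$ at $(x,z)$.*
3. *$\bar F$ and $\bar F^{[k]}$ at $(x,z)$, provided that $k+1$ is a short position of block $\ell$ and $\zeta_\ell(s(x),z)=0$.*

*Proof.* For $i>k$, the functions $\Lambda_i$, $\Psi_i$, $\psi(2s_i)$ and $\psi(2s_i/q)$ vanish near $x$. This proves (1) and (2).

Also $\chi_{k+1}=1$ near $x$. In case (3), bracket $k+1$ of (4) therefore equals $\Psi_k\phi(s_{k+1})\zeta_\ell$ near $(x,z)$. This smooth function is nonnegative and vanishes at the point, so its gradient vanishes there too. □

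### B. Proof of the Lower Bounds

**Proposition 1.** *Let $D=q+a$ in the stateful case and $D=q(a+1)$ otherwise. Every $\epsilon$-accurate algorithm satisfies*

$$J\le\min\{T,\ S+T/D\}.$$

*Proof.* Suppose not. We run the algorithm on simulated answers, with all its budgets enforced, and show that these answers are probably correct.

**Step 1: the simulation.** Divide time into phases. A phase ends after $D$ steps, or after its first step with a synchronization, whichever comes first. At most $\min\{T,S+T/D\}<J$ phases end within $T$ steps. So all steps, including a notional step $T+1$, lie in phases $1,\dots,J$.

Give the $u$-th step of phase $\ell$ the *level*

$$k_\ell+\max\{0,u-a-1\}\quad\text{(stateful)},\qquad k_\ell+\Big\lfloor\frac{u-1}{a+1}\Big\rfloor\quad\text{(otherwise)}.$$

Levels never decrease. If $k$ is a level in phase $\ell$, then $k+1$ is a short position of block $\ell$.

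A stateful query or a snapshot has the level of its step. A call, or a query in a job, has the level of the first step of that call or job. The output has the level of step $T+1$.

An outer evaluation is *early* in the following cases:

- stateful: it occurs in the first $a$ steps of a phase;
- stateless: its job made fewer than $a$ inner queries;
- anchored: it is a call with $|\mathcal A|\le a$.

At level $k$, answer inner queries with $\bar G_j^{[k]}$, early outer evaluations with $\bar F^{[k]}$, and all other outer evaluations with $\bar F^{[k+1]}$. This rule has the following property.

> (∗) If an answer delivered in step $t$ involves $p_i$, then step $t+1$ has level at least $i$, whether or not a barrier follows step $t$.

Only non-early evaluations need checking. In the stateful case, the level rises after each step $u\ge a+1$ of a phase. A snapshot ends its phase. A non-early job or call occupies at least $a+1$ steps up to and including its outer answer, and the level rises over any $a+1$ steps.

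**Step 2: all points are blind.** By the *point* of an outer evaluation we mean the $x$-part of its argument. Fix $i$, the random bits of the algorithm, and all hidden data except $p_i$.

By (∗) and induction on the steps, the run is the same for every value of $p_i$ until the answers that immediately precede the first step of level at least $i$. A job of level less than $i$ may last longer. However, its points depend only on its initial read and its inner answers, and these do not involve $p_i$.

Thus the points of level less than $i$, including the output if it has such a level, lie in a list that does not depend on $p_i$. This list has at most $2PT+1$ entries. For each entry $x$, at most $32\rho^2$ coordinates of $\Pi(x)$ have magnitude at least $1/4$.

Choose $N_0\ge320\,Q(2PT+1)\rho^2$. By a union bound over $i$, with probability at least $9/10$ every point is blind at its own level. This choice fixes $N$, and hence $b$, before $M_0$ is chosen.

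**Step 3: early anchored calls find the gate closed.** If $a=0$, no evaluation is early, so assume $a\ge1$ here and in Step 4.

Suppose all points are blind, and consider an early call issued in phase $\ell$. Its snapshot $\tilde x$ comes from an earlier phase, so $|s_{k_\ell}(\tilde x)|<1/4$. If $\Psi_{k_\ell}=0$ at $\hat x$, then $\zeta_\ell=0$. Otherwise

$$\|\hat x-\tilde x\|\ge\frac{q-3/4}{C_2}\ge\frac q{4C_2}.$$

Let $\alpha\in\mathbb R^{n_2}$ be the empirical distribution of $\mathcal A$. The $z$-part of (2) is $(\hat x-\tilde x)(\alpha-\mathbf 1/n_2)^\top$. Since $\alpha$ has at most $a\le n_2/2$ nonzero entries,

$$\|\alpha-\mathbf 1/n_2\|^2=\|\alpha\|^2-\frac1{n_2}\ge\frac1{2a}.$$

Hence $\|z\|^2\ge q^2/(32C_2^2a)\ge2$, provided $c_0\le1/(64C_2^2)$. Again $\zeta_\ell=0$.

**Step 4: early queries find the gate closed in the other models.** Fix $\ell$, the random bits, and all hidden data except the vectors $w_{\ell,g}$. This determines the simulated run before phase $\ell$. In particular, it determines the private memories at the start of the phase and the public data available during it.

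Consider an early outer query whose level belongs to phase $\ell$. Before choosing it, the worker or job has received fewer than $a$ inner answers that involve block $\ell$. Each involves just one vector $w_{\ell,g}$. A stateful worker may also have received answers from $\bar F^{[k_\ell]}$, which involve none of these vectors. A job has received no outer answers.

The query is therefore determined by the following items:

- the worker, the first step of its job or phase, and the position of the query in it;
- the stamped contents of shared memory;
- a set $\mathcal T$ of $a$ classes, and the vectors $(w_{\ell,g})_{g\in\mathcal T}$.

The discrete items have at most $PT^2(2PT+1)^b4^a$ possible values. Fix one such value and replay the worker with those memory contents. This yields a candidate for the component $z_\ell$ of the query, which is a function of $(w_{\ell,g})_{g\in\mathcal T}$ alone. Use the candidate $0$ if the replay needs another class or makes no such query. Every actual early query gives one of these candidates.

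Conditionally on $(w_{\ell,g})_{g\in\mathcal T}$, the vector $\Gamma\bar w_\ell$ is Gaussian with covariance $\sigma^2\mathrm{Id}/M_0$, where

$$\sigma^2\ge\Gamma^2\cdot\frac{a}{(4a)^2}=32.$$

The unit ball of $\mathbb R^{M_0}$ has volume at most $(2\pi e/M_0)^{M_0/2}$. So the probability that $\Gamma\bar w_\ell$ lies within distance $\sqrt2\le\sigma/4$ of the candidate is at most

$$\Big(\frac{2\pi\sigma^2}{M_0}\Big)^{-M_0/2}\Big(\frac{2\pi e}{M_0}\Big)^{M_0/2}\Big(\frac\sigma4\Big)^{M_0}=\Big(\frac{\sqrt e}4\Big)^{M_0}\le2^{-M_0}.$$

Consequently, all early queries have $\zeta_\ell=0$ for their own block $\ell$, except with probability at most

$$JPT^2(2PT+1)^b\,4^a\,2^{-M_0}.$$

The budget $b$ does not depend on $M=N+JM_0$. We can thus choose $M_0$ so large that, with probability at least $9/10$, all these gates are closed and all $\|w_{\ell,g}\|\le2$.

**Step 5: conclusion.** The events above hold together with probability at least $4/5$. Lemma 3 then shows that every simulated answer is correct. By induction, the real run equals the simulated run.

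The output is blind at a level below $Q$, so it has $s_Q<1/4$. By Lemma 2, the instance satisfies Assumptions 1–3 and the algorithm fails on it. For an $\epsilon$-accurate algorithm, this joint event has probability at most $1/3$, a contradiction. □

**Proof of Theorem 1 and of the lower bounds in Theorem 3.** Taking $q=1$ gives $T\ge\lfloor c_0/\epsilon\rfloor=\Omega(1/\epsilon)$.

Next let $4/c_0\le u\le R$, and take $q=\lfloor c_0u/4\rfloor=\Theta(u)$. Then $c_0/(\epsilon q)\ge4S$, so $J\ge c_0/(2\epsilon q)\ge2S$. Proposition 1 gives

$$T\ge\frac{JD}2\ge\frac{c_0D}{4\epsilon q}.$$

Here $D/q=a+1$, except in the stateful case, where $D/q\ge(a+1)/q$. In the anchored, stateless and stateful cases respectively, $\epsilon T$ is therefore at least a constant times

$$\min\{n_2,u^2\},\qquad\min\{n_2,u^2,\epsilon u^4\},\qquad\frac{\min\{n_2,u^2,\epsilon u^4\}}u.\tag{5}$$

For $1\le u<4/c_0$, the same bounds follow from $T=\Omega(1/\epsilon)$.

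In the first two cases, take $u=R$. In the third, take $u=\min\{R,R_*\}$, where

$$R_*=\max\{n_2^{1/2},(n_2/\epsilon)^{1/4}\}.$$

The increasing function $\min\{u^2,\epsilon u^4\}$ equals $n_2$ at $R_*$. The third expression in (5) thus equals $\min\{R,\epsilon R^3,n_2/R_*\}$, and $n_2/R_*=\min\{n_2^{1/2},\epsilon^{1/4}n_2^{3/4}\}$. □

### C. Proof of the Upper Bounds

Let $d=\mathrm{Prox}_{\eta h}(x-\eta v)-x$ and $e=v-\nabla f(x)$. The optimality condition of the proximal step gives $h(x+d)-h(x)\le-\langle v,d\rangle-\|d\|^2/\eta$. Since $h$ is convex and $\nabla f$ is 2-Lipschitz, for $\theta\in[0,1]$ we have

$$H(x+\theta d)\le H(x)-\theta\langle e,d\rangle-\theta(1/\eta-1)\|d\|^2.\tag{6}$$

Nonexpansiveness of the proximal operator gives

$$\|\mathcal G_\eta(x)\|\le\|d\|/\eta+\|e\|.\tag{7}$$

#### C.1 Proof of Theorem 2

The argument follows the pattern of Huo and Huang (2017) and Huo, Gu, and Huang (2018). Let $u$ and $u'$ be the averages over $\mathcal I$ of $\nabla F_i(\hat G)$ and $\nabla F_i(G(\hat x_k))$. By (3), $v_k-\nabla f(\hat x_k)$ is the sum of three terms:

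1. $(\partial\hat G-\partial G(\hat x_k))^\top u$;
2. $\partial G(\hat x_k)^\top(u-u')$;
3. the centered average over $\mathcal I$ of $\partial G(\hat x_k)^\top\nabla F_i(G(\hat x_k))-\partial G(\tilde x)^\top\nabla F_i(G(\tilde x))$.

Given $(\hat x_k,\tilde x)$, their root mean squares are at most $1$, $1$ and $2$ times $\|\hat x_k-\tilde x\|/\sqrt A$. For the first term we use that $\|u\|\le1$ and that $u$ is independent of $\mathcal B$. Hence $e_k=v_k-\nabla f(x_k)$ satisfies

$$\mathbb E\|e_k\|^2\le\frac{32}A\,\mathbb E\|\hat x_k-\tilde x\|^2+8\,\mathbb E\|x_k-\hat x_k\|^2.$$

Write $d_k=x_{k+1}-x_k$. The vector $\hat x_k-\tilde x$ is a sum of at most $m$ distinct increments of the epoch. The vector $x_k-\hat x_k$ is a sum of some of the last $\tau$ increments. By Cauchy–Schwarz, summing over all updates gives

$$\sum\mathbb E\|e_k\|^2\le\Big(\frac{32m^2}A+8\tau^2\Big)W\le\frac W{4\eta^2},\qquad W:=\sum\mathbb E\|d_k\|^2.$$

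Now sum (6) with $\theta=1$, using $|\langle e,d\rangle|\le\eta\|e\|^2+\|d\|^2/(4\eta)$. This yields

$$1\ge\Big(\frac1{2\eta}-1\Big)W\ge\frac{3W}{8\eta}.$$

By (7), $\sum\mathbb E\|\mathcal G_\eta(x_k)\|^2\le5W/(2\eta^2)\le7/\eta$. The norm $\|\mathcal G_\eta(x)\|$ is nonincreasing in $\eta$ (Beck 2017, Theorem 10.9), so the same bound holds for $\mathcal G_{1/2}$. Dividing by $mS$ proves the theorem. □

#### C.2 Proof of the upper bounds in Theorem 3

Let $r=\sqrt\epsilon/30$ and $K=\lceil r^{-2}\rceil$. We run $K$ iterations from $x_0=0$, in epochs of length $m=\lceil K/S\rceil=O(R)$. Index the workers by pairs $(i,j)$. At the first point $\tilde x$ of an epoch, worker $(i,j)$ queries $G_j$, and a barrier makes $G(\tilde x)$ and $\partial G(\tilde x)$ known to all.

**The iteration.** In iteration $k$, all workers use the shared random bits to compute the same estimate $y_k$. It is constructed below and satisfies

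$$\mathbb E\|y_k-G(x_k)\|^2\le r^2.\tag{8}$$

Worker $(i,j)$ writes $\partial G_j(x_k)^\top\nabla F_i(y_k)$, rounded to within distance $r$. This takes $O(N\log(N/r))$ bits, independently of $M$. The average $v_k$ of these messages has error $e_k=v_k-\nabla f(x_k)$ with $\mathbb E\|e_k\|\le2r$. Set

$$d_k=\mathrm{Prox}_{h/2}(x_k-v_k/2)-x_k,\qquad x_{k+1}=x_k+\min\{1,r/\|d_k\|\}\,d_k.$$

Every worker can recover the iterates from shared memory. Since $\min\{t^2,rt\}\ge rt-r^2$, inequality (6) gives

$$H(x_{k+1})\le H(x_k)+r\|e_k\|-r\|d_k\|+r^2.$$

Hence $\frac1K\sum_k\mathbb E\|d_k\|\le1/(rK)+3r\le4r$. By (7), a uniformly chosen iterate has $\mathbb E\|\mathcal G_{1/2}\|\le10r=\sqrt\epsilon/3$. Markov's inequality gives $\epsilon$-accuracy.

**The estimate.** For uniform $j$, both

$$G_j(x)-G_j(x')\qquad\text{and}\qquad G_j(x)-G_j(x')-\big(\partial G_j(\tilde x)-\partial G(\tilde x)\big)(x-x')$$

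are unbiased for $G(x)-G(x')$. Within an epoch, all iterates lie within distance $mr$ of $\tilde x$. For such $x,x'$, the two variances are at most $\|x-x'\|^2$ and $m^2r^2\|x-x'\|^2$.

Let $\delta(x,x')$ be the average of $A$ fresh copies of the estimator with the smaller bound. It costs $O(A)$ queries and has variance at most $\gamma\|x-x'\|^2/A$, where $\gamma=\min\{1,m^2r^2\}$.

A stateless worker uses $y_k=G(\tilde x)+\delta(x_k,\tilde x)$, and (8) holds with $A=\lceil\gamma m^2\rceil$. It can also compute $G(x_k)$ exactly with $n_2$ queries. Each iteration is thus one job of $O(1+\min\{R^2,\epsilon R^4,n_2\})$ steps.

A stateful worker starts each epoch with the exact value and then uses $y_k=y_{k-1}+\delta(x_k,x_{k-1})$. The error is a martingale with at most $m$ increments, each of variance at most $\gamma r^2/A$. So (8) holds with $A=\lceil\gamma m\rceil$, and an iteration takes $O(1+\min\{R,\epsilon R^3\})$ steps.

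If $R>R_*$, stateful workers instead take $m=\lceil R_*\rceil$ and compute each snapshot privately, without barriers. Since $R_*<R\le K$, there are $O(K/R_*)$ snapshots, each costing $n_2$ steps. Also $\gamma m=O(n_2/R_*)$. The time per iteration is then $O(1+n_2/R_*)$.

Multiplying these costs by $K=O(1/\epsilon)$ gives both upper bounds. □
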